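# When Is $\sqrt d$ Separation Necessary for Gradient EM? A Phase Diagram in Width, Step Size and Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized gradient EM, started from random data points, learns a Gaussian mixture in $\mathbb R^d$ whose means are $\Omega(\sqrt d)$ apart. The exponent $1/2$ was recently shown to be necessary for unbalanced mixtures, narrow models and small steps. Balanced mixtures and wide models were left open. We determine the separation exponent of population gradient EM for all weights bounded away from zero, all polynomially bounded widths $n\to\infty$, and all step sizes $\eta\le1$ away from one critical line. Let $\gamma$ be the spread of the true weights and let $\kappa=2-\sqrt3$. Up to factors $d^{o(1)}$, the threshold $\Delta_*$ satisfies

$$\Delta_*^2=\max\{\gamma d,\Lambda\},\qquad \Lambda=\begin{cases}\min\{d,\ n^{\kappa}\sqrt d\},&\eta\sqrt d\ll n^\kappa,\\ \eta d\,n^{-\kappa},&\eta\sqrt d\gg n^\kappa.\end{cases}$$

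Above the threshold the algorithm converges globally. Below it there are mixtures on which it is trapped for $e^{\Omega(d)}$ steps. In particular, balanced mixtures are learned at separation $d^{1/4+\epsilon}$, over-parameterization can destroy global convergence, and a moderate step size can succeed where very small and very large ones both fail.

## 1 Introduction

The Expectation-Maximization (EM) algorithm [7] and its gradient variant are the usual tools for fitting Gaussian mixture models (GMMs). We study how far apart the true components must be for gradient EM to succeed from a random start in high dimension.

The ground truth and the fitted model are

$$p^*(x)=\sum_{a=1}^m\pi_a^*\phi(\mu_a^*;x),\qquad p(x)=\sum_{i=1}^n\pi_i\phi(\mu_i;x),$$

where $\phi(\mu;\cdot)$ is the density of $\mathcal N(\mu,I_d)$. We call $n$ the *width*. The *separation*, *diameter* and *imbalance* of the ground truth are

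$$\Delta=\min_{a\ne b}\|\mu_a^*-\mu_b^*\|,\qquad D=\max_{a,b}\|\mu_a^*-\mu_b^*\|,\qquad \gamma=\max_a\pi_a^*-\min_a\pi_a^*.$$

**Gradient EM and over-parameterization.** Gradient EM moves the means by gradient descent on the loss $\mathcal L=D_{KL}(p^*\Vert p)$. With $n=m$ it can fail at arbitrarily large separation [8]. Zhou, Xu, Fazel and Du [18] proved that logarithmic over-parameterization restores global convergence, provided that the separation grows like $\sqrt d$.

Zhang, Zhou, Xu, Fazel and Du [17] then showed that separation $d^{1/2-\epsilon}$ is not enough. Their theorem assumes a unique largest weight, a width $n\lesssim d^{\epsilon/15}$ and a step size $\eta\le n^{-10}d^{-0.6}$. They asked whether balanced mixtures have a different threshold, and whether widths $n\gtrsim d$ permit smaller separation. Both are cases of one question:

> *How does the separation needed by gradient EM depend on the weights, the width and the step size?*

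The formula in the abstract answers this question at the level of exponents. It has four consequences.

1. **The $\sqrt d$ barrier can be broken.** For balanced mixtures, mild over-parameterization and small steps, the threshold is $d^{1/4}$.
2. **Over-parameterization can hurt.** For small steps, the balanced threshold is $d^{1/4}n^{1-\sqrt3/2}$ until it saturates at $\sqrt d$. A wide model can fail on a mixture that a narrow model learns.
3. **Heavy over-parameterization can help.** For $\eta=1$, the balanced threshold decreases from $d^{1/2}$ to $d^{1/4}$ as $n$ approaches $d^{1+\sqrt3/2}$, and convergence takes $O(\log d)$ iterations. Beyond that width the threshold jumps back to $d^{1/2}$.
4. **Small steps are not safe.** For balanced mixtures the best step size lies just above $n^{2-\sqrt3}/\sqrt d$. The algorithm can succeed there while failing for every sufficiently small step size.

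### 1.1 Related Work

**Analysis of EM and gradient EM.** Global convergence is known for symmetric two-component mixtures [5, 15] and for over-parameterized fits of one Gaussian [16]. Local convergence is studied in [9, 14], and the structure of bad local optima in [2]. On the line, EM with free weights converges globally [1].

The closest works are [17, 18]. We analyze the algorithm of [17] and borrow three ideas from it. The initial means have nearly orthogonal noise directions. One representative emerges from each cluster. The representatives then race towards the true means at speeds given by the true weights. Our main new step is to determine *when* the representatives emerge, including when $n\gg d$ and the noise directions cannot be orthogonalized.

**Separation requirements.** Dasgupta and Schulman [3, 4] reach separation about $d^{1/4}$ with a different algorithm, consisting of two full EM steps and a pruning step. Spectral and moment methods remove the polynomial dependence on $d$ [10, 13]. To our knowledge, no global guarantee below $\sqrt d$ was known for gradient EM with general $m$ and this initialization.

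**Hubs and reinforcement.** In high dimension a few sample points, called hubs, are the nearest neighbors of many others [11, 12]. Our exponent $2-\sqrt3$ measures the strongest hub. Selecting a winner by comparing explosion times is in the spirit of Rubin's argument for urn processes [6].

## 2 Preliminaries

Write $\mathbb E_a$ for expectation over $x\sim\mathcal N(\mu_a^*,I_d)$, and call $a$ the *source* of $x$. The responsibility and the *mass* of fitted component $i$ are

$$\psi_i(x)=\pi_i\phi(\mu_i;x)/p(x),\qquad q_i=\mathbb E_{x\sim p^*}[\psi_i(x)].$$

**Algorithm 1 (population hybrid gradient EM [17]).** Draw $\mu_1^{(0)},\dots,\mu_n^{(0)}$ independently from $p^*$ and set $\pi_i^{(0)}=1/n$. Then iterate

$$\pi_i^{(t+1)}=q_i^{(t)},\qquad \mu_i^{(t+1)}=\mu_i^{(t)}+\eta\,\mathbb E_{x\sim p^*}\big[\psi_i^{(t)}(x)(x-\mu_i^{(t)})\big].$$

We usually drop the time index and mark the next iterate with a prime.

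**Standing assumptions.** Fix $m\ge2$, $w>0$, $K\ge1$ and $0<\epsilon<1/10$. We let $d\to\infty$, and all other parameters may depend on $d$. We assume

$$\min_a\pi_a^*\ge w,\qquad n\to\infty,\qquad n\le d^K,\qquad 0<\eta\le1.$$

The width may grow arbitrarily slowly. With $\kappa=2-\sqrt3\approx0.268$, we also assume one of two regimes:

- **Slow regime:** $\eta\sqrt d\le d^{-\epsilon}n^\kappa$. Put $\Lambda=\min\{d,n^\kappa\sqrt d\}$.
- **Fast regime:** $\eta\sqrt d\ge d^{\epsilon}n^\kappa$. Put $\Lambda=\eta d\,n^{-\kappa}$.

In both regimes $\sqrt d\le\Lambda\le d$. Define $\Delta_*^2=\max\{\gamma d,\Lambda\}$. The constants $c,C>0$ depend only on $m,w,K,\epsilon$.

## 3 Main results

### 3.1 A Separation Lower Bound

**Theorem 1.** *Suppose that one of the following holds:*

*(a) $D^2\le d^{-\epsilon}\Lambda$;*

*(b) the true means are equidistant and $d^{\epsilon}\Lambda\le\Delta^2\le d^{-\epsilon}\gamma d$.*

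*With probability $1-o(1)$ there is a set $I\subset[n]$, with $|I|=1$ in case (a) and $|I|\le m-1$ in case (b), such that for all $t\le e^{cd}/\eta$,*

$$\min_{k\notin I,\ a\in[m]}\|\mu_k^{(t)}-\mu_a^*\|\ge\frac{\sqrt d}{4}\qquad\text{and}\qquad \mathcal L^{(t)}\ge\frac{w\Delta^2}{16}-3\log m .$$

**Remark.** Case (b) extends the mechanism of [17] to wide models, large steps, vanishing imbalance and tied largest weights. Case (a) is a different obstruction. It applies to all weights and all configurations of the means, and the model collapses to a single component.

### 3.2 Global Convergence above the Threshold

**Theorem 2.** *Suppose that $\Delta^2\ge d^{\epsilon}\Delta_*^2$. With probability $1-o(1)$, for every $\zeta\in[e^{-\sqrt d},1]$ we have*

$$\mathcal L^{(t)}\le\zeta\qquad\text{for all}\qquad t\ge\frac1\eta\Big(\frac{n^{\kappa+o(1)}}{\sqrt d}+C\log\frac d\zeta\Big).$$

**Remark.** No non-degeneracy condition or diameter bound is needed. As in [17], the guarantee stops at a very small positive loss. We do not claim that $\mathcal L^{(t)}\to0$ at fixed $d$.

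### 3.3 The Phase Diagram

**Corollary 3.** *Fix the weights, the width and the step size. Algorithm 1 succeeds, in the sense of Theorem 2, for all means with $\Delta^2\ge d^\epsilon\Delta_*^2$. It fails, in the sense of Theorem 1, for some means with $\Delta^2\ge d^{-3\epsilon}\Delta_*^2$.*

*Proof.* The first claim is Theorem 2. For the second, take equidistant means. If $\gamma d\ge d^{2\epsilon}\Lambda$, use case (b) with $\Delta^2=d^{-\epsilon}\gamma d$. Otherwise use case (a) with $\Delta^2=d^{-\epsilon}\Lambda$. ∎

For example, take two equally weighted Gaussians at distance $d^{1/3}$. Each row below increases one hyperparameter, and each increase reverses the outcome.

| Width $n$ | Step $\eta$ | Regime | Exponent of $\Delta_*$ | Outcome |
|---|---|---|---|---|
| $\log d$ | $d^{-1}$ | slow | 0.250 | converges |
| $d$ | $d^{-1}$ | slow | 0.384 | collapses |
| $d$ | $d^{-0.2}$ | fast | 0.266 | converges |
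| $d$ | $1$ | fast | 0.366 | collapses |
| $d^{1.8}$ | $1$ | fast | 0.259 | converges |
| $d^{2}$ | $1$ | slow | 0.500 | collapses |

## 4 Proof sketch

This section states the main lemmas, which are proved in Appendix B. We use the notation

$$\ell=\log d,\quad L=\sqrt{\log n},\quad g=L^{-2},\quad s=\eta\sqrt d,\quad \lambda=\Lambda/\sqrt d,$$

$$\sigma=\min\{0.01,\epsilon/K\},\qquad \bar\beta=(1+\sigma)L .$$

The standard normal upper tail is $\bar\Phi=1-\Phi$. We write "negl" for a quantity that is uniformly $O(e^{-c\ell^2})$. Unless stated otherwise, times lie within the *horizon* $t\le d^{K+1}/\eta$. Errors of size $\eta\cdot\mathrm{negl}$ per step therefore sum to negl.

Let $a(i)$ be the source of $\mu_i^{(0)}$ and let $S_a=\{i:a(i)=a\}$. Write $\mu_i^{(0)}=\mu_{a(i)}^*+z_i$ and $u_i=z_i/\|z_i\|$. Define

$$\alpha_i^{(t)}=\prod_{t'<t}(1-\eta q_i^{(t')}),\qquad r_i=\alpha_i\|z_i\|,\qquad \beta_i=\sqrt d-r_i .$$

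The *radius* $r_i$ is what remains of the initial noise. The *head start* $\beta_i$ has initial value $\beta_i^0$ and satisfies

$$\beta_i'=\beta_i+s\,q_i\,r_i/\sqrt d. \tag{1}$$

A *block* $B$ is either $[m]$ or a singleton $\{a\}$. Its fitted components are $S=\bigcup_{a\in B}S_a$, and $D_B$ is the diameter of its true means. We call $B$ *isolated* at a given time if

$$(1+\|\mu_b^*-\mu_{a(k)}^*\|)\,\mathbb E_b[\psi_k]\le e^{-\ell^6}\quad\text{whenever exactly one of }a(k),\,b\text{ lies in }B.$$

The block $[m]$ is always isolated. In Lemmas 5, 6, 12 and 13, a claim about the parameters at time $t$ assumes isolation before time $t$. A claim about the masses at time $t$ also assumes isolation at time $t$.

### 4.1 Initialization

For a sample $x=\mu_b^*+z$, put $y_k=\langle u_k,z\rangle$. Up to a common constant, the log-responsibility of component $k$ is approximately

$$\sqrt d\,(y_k+\beta_k-H_{a(k)b}),\qquad\text{where } H_{ab}=\frac{\|\mu_a^*-\mu_b^*\|^2}{2\sqrt d}.$$

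Here $y_k\sim\mathcal N(0,1)$, and $\beta_k^0$ is approximately $\mathcal N(0,1/2)$. The winning value of $y_k+\beta_k^0$ is thus about $\sqrt3L$, while the best head start is about $L$. The best component wins when $y_k\ge(\sqrt3-1)L$. This has probability about $n^{-(\sqrt3-1)^2/2}=n^{-\kappa}$.

To make this precise, call $J=\{k:\beta_k^0>0.99L\}$ the *candidates* and $S\setminus J$ the *bulk*. For $b\in B$, let $M_b$ and $M_b^-$ be the largest and second largest values of $y_k+\beta_k^0-H_{a(k)b}$ over the bulk. For $a\in B$ and $k\in J\cap S$, set

$$F_a(\beta)=\sum_{b\in B}\pi_b^*\,\mathbb E_z\,\bar\Phi(M_b+H_{ab}-\beta),\qquad T_k=\int_{\beta_k^0}^{\bar\beta}\frac{d\beta}{F_{a(k)}(\beta)} .$$

**Lemma 4.** *With probability $1-o(1)$, the following hold for every block.*

1. *$|\langle u_i,u_k\rangle|\le\ell/\sqrt d$ for $i\neq k$. Also $|\langle u_i,v\rangle|\le\ell\|v\|/\sqrt d$ for all $v$ in the span of the differences of the true means.*
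2. *$|S_a|\ge wn/2$, $\ |J|\le n^{0.02}$, $\ \min_k\beta_k^0\ge-2L$, and $\max_{k\in S_a}\beta_k^0=(1+o(1))L$.*
3. *$\Pr_z[M_b^-\le(\sqrt3-o(1))L]\le n^{-10}$.*
4. *Uniformly for $x\in[0.98,1.02]$, we have $F_a(xL)=n^{-(\sqrt3-x)^2/2+o(1)}$ and $1\le(\log F_a)'(xL)\le5L$.*
5. *Over $k\in J\cap S$, the smallest $T_k$ is $n^{\kappa+o(1)}$ and the largest $F_{a(k)}(\beta_k^0)$ is $n^{-\kappa+o(1)}$. Each of these two extremes differs from its runner-up by a factor of at least $e^g$.*

We work on this event from now on. The *leader* $A$ of a block is the minimizer of $T_k$ in the slow regime, and the maximizer of $F_{a(k)}(\beta_k^0)$ in the fast regime.

### 4.2 Stage 1

**Lemma 5.** *Let $D_B^2\le d^{-\epsilon}\Lambda$. There is a time $t_B$, equal to $n^{\kappa+o(1)}/s$ in the slow regime and to $1$ in the fast regime, with the following properties. For $t\le t_B$,*

$$\pi_A\ge1/n,\qquad \beta_k\le\min\{n^{o(1)}\lambda,\ o(\sqrt d)\}\quad(k\in S\setminus\{A\}). \tag{2}$$

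*At time $t_B$, the lead $\Gamma_0=\beta_A-\max_{k\in S\setminus\{A\}}\beta_k$ is at least $\max\{g\beta_A/2,\ n^{-o(1)}\lambda\}$.*

In the slow regime, a candidate follows $\dot\beta=F(\beta)$ in the rescaled time $st$, and takes off near time $T_k$. These times fluctuate on the scale $n^\kappa$, so the first component to take off runs alone for a long period.

In the fast regime, the first step already moves the best component of every cluster by about $sn^{-\kappa}\gg1$. All clusters then start together, and only this first displacement distinguishes them.

### 4.3 Stage 2

**Lemma 6.** *Let $D_B^2\le d^{-\epsilon}\Lambda$. For $t\ge t_B$ we have $q_A\ge w/2$, and*

$$s\sum_{t\ge t_B}\ \sum_{k\in S\setminus\{A\}}q_k^{(t)}\le\frac12 .$$

*In particular, (2) continues to hold.*

For $B=[m]$, this says that one component takes the whole mixture. Above the threshold we instead apply the lemma to each singleton $\{a\}$, whose leader we denote by $A_a$. Put $\tilde t=t$ in the slow regime and $\tilde t=(t-1)_+$ in the fast regime, and define

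$$R_a(t)=\sqrt d\,(1-\eta\pi_a^*)^{\tilde t}.$$

**Lemma 7.** *Let $\Delta^2\ge d^\epsilon\Lambda$. Let $t_1\le\infty$ be the first time at which $\max_{a,b}(R_a^2-R_b^2)>(1-w/2)\Delta^2$. All singletons are isolated before $t_1$. For $t\le t_1$, every singleton satisfies (2) and*

$$|r_{A_a}-R_a|\le n^{o(1)}\lambda=o(\Delta^2/\sqrt d).$$

If $\Delta^2\gg\gamma d$, then $t_1=\infty$ and each leader reaches its own mean. If $\Delta^2\ll\gamma d$, we show that the lightest cluster loses its leader.

### 4.4 Stage 3

A component that falls far enough behind stays behind for exponential time.

**Lemma 8.** *Let $D^2\le d^{1-\epsilon}$ and $\ell^2+D^2/\sqrt d=o(\Gamma)$. Suppose that at some time $t\le d^{K+1}/(2\eta)$, a set $I$ of at most $m-1$ indices satisfies*

$$\max_{i\in I}\pi_i\ge\frac1{2n},\qquad \min_{k\notin I}r_k\ge\max\Big\{\frac{\sqrt d}3,\ \max_{i\in I}r_i+\Gamma\Big\}.$$

*Then $\|\mu_k-\mu_a^*\|\ge\sqrt d/4$ for all $k\notin I$ and $a\in[m]$, at all times in $[0,e^{cd}/\eta]$.*

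## 5 Conclusion

Gradient EM fails in high dimension when one fitted component gets too far ahead of the others. The lead can come from unequal weights, from unequal take-off times, or from the first step. These three effects determine the separation exponent.

Our results are asymptotic, concern population updates, and keep $m$ fixed. The critical window $\eta\sqrt d=n^\kappa d^{o(1)}$, the subpolynomial factors in $\Delta_*$, and the effect of sampling noise remain open.

## Appendix A. Further Preliminaries

The mean update can be written as

$$\mu_i'=(1-\eta q_i)\mu_i+\eta\sum_b\pi_b^*\mathbb E_b[\psi_i]\,\mu_b^*+\eta e_i,\qquad e_i=\sum_b\pi_b^*\mathbb E_b[\psi_i(x)(x-\mu_b^*)]. \tag{3}$$

The next three lemmas use standard arguments. A sample version of Lemma 9 appears in [3], and Lemma 11(ii) appears in [17].

**Lemma 9.** *$\|e_i\|\le q_i\sqrt{2\log(1/q_i)}\le\ell q_i+\mathrm{negl}$.*

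*Proof.* Let $z$ be a sample from $p^*$ minus the mean of its source, so that $z$ is standard Gaussian. For any vector $v$, Jensen's inequality under the density $\psi_i/q_i$ gives

$$e^{\langle v,e_i\rangle/q_i}\le\mathbb E[\psi_ie^{\langle v,z\rangle}]/q_i\le e^{\|v\|^2/2}/q_i.$$

Take $v=e_i/q_i$. For the second inequality, distinguish the cases $q_i\ge e^{-\ell^2/2}$ and $q_i<e^{-\ell^2/2}$. ∎

**Lemma 10.** *Let $U=\|\mu_k-\mu_b^*\|$ and $V=\|\mu_i-\mu_b^*\|+\sqrt{2\log(1/\pi_i)}$. If $U>V$, then $\mathbb E_b[\psi_k]\le e^{-(U-V)^2/8}$.*

*Proof.* For $\theta\in[0,1]$ we have $\psi_k\le[\phi(\mu_k;x)/(\pi_i\phi(\mu_i;x))]^\theta$. Taking expectations and using $\|\mu_k-\mu_i\|\le U+V$ gives

$$\mathbb E_b[\psi_k]\le\exp\big(-\theta(U^2-V^2)/2+\theta^2(U+V)^2/2\big).$$

Choose $\theta=(U-V)/(2(U+V))$. ∎

**Lemma 11.** *(i) The loss is non-increasing.*

*(ii) For distinct indices $i_1,\dots,i_m$, we have $\mathcal L\le\sum_a\pi_a^*\big[\log(\pi_a^*/\pi_{i_a})+\tfrac12\|\mu_{i_a}-\mu_a^*\|^2\big]$.*

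*(iii) For every $a$, we have $\mathcal L\ge-2\pi_a^*\log\sum_ie^{-\|\mu_i-\mu_a^*\|^2/8}-\log m$.*

*Proof.* (i) Let $\bar x_i=\mathbb E_{p^*}[\psi_ix]/q_i$. Up to a constant, the EM minorant of the log-likelihood is $\sum_iq_i(\log\pi_i-\frac12\|\mu_i-\bar x_i\|^2)$. The update maximizes it in $\pi$ and multiplies each $\mu_i-\bar x_i$ by $1-\eta q_i\in[0,1]$.

(ii) Drop the other components of $p$ and apply the log-sum inequality.

(iii) Write $\phi_b=\phi(\mu_b^*;\cdot)$. Since $p^*\ge\pi_b^*\phi_b$, we have $\mathcal L\ge\sum_b\pi_b^*D_{KL}(\phi_b\Vert p)-\log m$. Keep only the term $b=a$. By Jensen's inequality,

$$D_{KL}(\phi_a\Vert p)\ge-2\log\int\sqrt{\phi_ap}\ge-2\log\sum_i\int\sqrt{\phi_a\,\phi(\mu_i;\cdot)} .$$

The last integral equals $e^{-\|\mu_i-\mu_a^*\|^2/8}$. ∎

**Lemma 12.** *Let $B$ be a block and $i\in S$. Then $\mu_i=r_iu_i+v_i+\xi_i$, where $v_i$ lies in the convex hull of the true means of $B$ and*

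$$\|v_i-\mu_{a(i)}^*\|\le(1-\alpha_i)D_B,\qquad\|\xi_i\|\le(1-\alpha_i)\ell+\mathrm{negl}. \tag{4}$$

*For every $b\in[m]$,*

$$\Big|\,\|r_iu_i+v_i-\mu_b^*\|^2-r_i^2-\|v_i-\mu_b^*\|^2\Big|\le4\ell\|v_i-\mu_b^*\|,\qquad \|\mu_i-\mu_b^*\|\ge r_i-4\ell. \tag{5}$$

*For $b\in B$ and $t'\le t$,*

$$\|\mu_i^{(t)}-\mu_b^*\|\le\max\{\|\mu_i^{(t')}-\mu_b^*\|,\ D_B+\ell\}+\mathrm{negl}. \tag{6}$$

*Proof.* In the first sum of (3), replace $\mu_b^*$ by $\mu_{a(i)}^*$ for each $b\notin B$. Isolation and Lemma 9 then give

$$\mu_i'=(1-\eta q_i)\mu_i+\eta q_i\bar v+\eta\bar e,$$

where $\bar v$ lies in the hull and $\|\bar e\|\le\ell q_i+\mathrm{negl}$. Induction proves (4) and (6).

The first bound in (5) follows from Lemma 4(1) and $r_i\le2\sqrt d$. It implies $\|r_iu_i+v_i-\mu_b^*\|^2\ge r_i^2-4\ell^2$, which gives the second. ∎

## Appendix B. Proof of Theorem 1

### B.1 Initialization Analysis

*Proof of Lemma 4.* **Items 1 and 2.** The directions $u_k$ are independent and uniform on the sphere, and they are independent of the labels and head starts. Item 1 follows from spherical concentration and a union bound.

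Expanding the $\chi_d$ density shows that $\beta_k^0$ has density

$$f(\beta)=(1+o(1))\,\pi^{-1/2}e^{-\beta^2}\qquad\text{uniformly for }|\beta|\le\ell,$$

with negligible mass outside this interval. Since $L=o(\ell)$, we get $\Pr[\pm\beta_k^0>xL]=n^{-x^2+o(1)}$ for fixed $x>0$. In particular $\mathbb E|J|=n^{0.0199+o(1)}$. Item 2 follows from these estimates, independence, and the law of large numbers for the labels.

**Item 3.** Condition on the labels and on $z$. Outside a negligible event, $|\|z\|-\sqrt d|\le\ell$. The pairs $(y_k,\beta_k^0)$ are then i.i.d. Their density on $[-\ell,\ell]^2$ is proportional to $(1+o(1))e^{-y^2/2-\beta^2}$, and their mass outside is negligible.

Fix $x\in(0,2)$. The minimum of $y^2/2+\beta^2$ on $\{y+\beta\ge xL\}$ is $x^2L^2/3$, attained at $\beta=xL/3<0.99L$. Therefore

$$\Pr[y_k+\beta_k^0\ge xL,\ k\notin J]=n^{-x^2/3+o(1)}.$$

Let $x<\sqrt3$. There are at least $wn/2$ indices in $S_b$, and $H_{bb}=0$. So the probability that $M_b^-<xL$ is at most $ne^{-n^{c_x}}+\mathrm{negl}\le n^{-20}$ for some $c_x>0$.

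Let $x>\sqrt3$. A union bound and $H_{ab}\ge0$ show that $M_b\ge xL$ has probability $o(1)$.

Now apply Markov's inequality over the initialization, and let $x\to\sqrt3$ sufficiently slowly. This proves item 3, and also

$$\Pr\nolimits_z[M_b\le(\sqrt3+o(1))L]\ge3/4. \tag{7}$$

**Item 4.** Item 3 gives the upper bound on $F_a$. The term $b=a$ and (7) give the lower bound. In particular $F_a\ge n^{-0.29}$ on the stated range.

For the derivative, use $x\bar\Phi(x)\le\Phi'(x)\le(1+x_+)\bar\Phi(x)$. The argument $M_b+H_{ab}-\beta$ is at least $2$ except with probability $n^{-10}$, so $F_a'\ge2(F_a-n^{-10})\ge F_a$. Splitting according to whether the argument exceeds $4L$ gives $F_a'\le(1+4L)F_a+n^{-8}\le5LF_a$.

**Item 5.** Let $T_a(\beta)=\int_\beta^{\bar\beta}dx/F_a(x)$ for $\beta\in[0.99L,\bar\beta)$. Item 4 gives $T_a\le1/F_a$. It also gives $T_a\ge c/(LF_a)$ when $\beta\le\bar\beta-1$. With item 2, this yields the stated orders of magnitude.

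It also shows that both *scores*, $-\log T_a$ and $\log F_a$, have derivative at least $1$. It remains to show that the best score exceeds all others by $g$.

Condition on the labels, on $J$, and on $(z_k)_{k\notin J}$. This fixes the functions $F_a$. The head starts of the candidates are now i.i.d., with law $f$ conditioned to exceed $0.99L$. On $[0.99L,3L]$, this law has hazard rate at most $CL$.

Within a cluster, condition further on the second largest head start. The largest exceeds it by less than $g$ with probability at most $CLg+o(1)$.

Across clusters, the maxima are independent. The maximum of $j$ variables with distribution function $G$ has density equal to the hazard rate times $j(1-G)G^{j-1}\le1$. So each maximum has density at most $CL$ on $[0.99L,3L]$. Two of them have scores within $g$ with probability at most $2CLg+o(1)$.

Since $Lg=1/L\to0$, item 5 follows. ∎

### B.2 Stage 1 Analysis

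Call a time *quiet* for the block $B$ if the following three conditions hold:

- $\pi_A\ge1/n$;
- $\beta_k\le\beta_k^0+n^{-0.005}$ for every $k$ in the bulk;
- $\beta_k\le\bar\beta$ for every $k\in(J\cap S)\setminus\{A\}$.

**Lemma 13.** *Let $D_B^2\le d^{1-\epsilon}$, and suppose that the times $0,\dots,t$ are quiet. Then the following hold at time $t$.*

*(a) $q_k\le n^{-\kappa-0.007}$ for every $k$ in the bulk.*

*(b) $q_k\le(1+n^{-c})F_{a(k)}(\beta_k)$ for every $k\in J\cap S$ with $\beta_k\le\bar\beta$.*

*(c) $q_A\ge(1-n^{-c})F_{a(A)}(\min\{\beta_A,\bar\beta\})$. If $\beta_A\ge10L$, then $q_A\ge w/2$.*

*Proof.* Sources outside $B$ contribute negligibly. Fix $b\in B$, write $x=\mu_b^*+z$, and put $\delta=d^{-\epsilon/4}\le n^{-c}$.

**Step 1: approximate scores.** We have $\psi_k\propto e^{\sqrt dY_k}$, where

$$Y_k=\frac{\log\pi_k+\langle\mu_k-\mu_b^*,z\rangle}{\sqrt d}+\frac{d-\|\mu_k-\mu_b^*\|^2}{2\sqrt d}.$$

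Put $\hat Y_k=y_k+\beta_k-H_{a(k)b}$. Suppose that $k\in S$ and $\beta_k\le10L$. Then $1-\alpha_k\le\ell/\sqrt d$, so (4) and (5) give

$$\Big\|\frac{\mu_k-\mu_b^*}{\sqrt d}-u_k\Big\|+\Big|\frac{d-\|\mu_k-\mu_b^*\|^2}{2\sqrt d}-\beta_k+H_{a(k)b}\Big|\le C\ell^2d^{-\epsilon/2}. \tag{8}$$

Outside a negligible event, all such $k$ therefore satisfy

$$|y_k|\le\ell,\qquad Y_k\le\hat Y_k+\delta,\qquad\text{and}\qquad Y_k\ge\hat Y_k-\delta\ \text{ if }\pi_k\ge e^{-\ell^5}. \tag{9}$$

Now let $k\in J\cap S$. Projecting $z$ orthogonally to $u_k$ makes $M_b$ independent of $y_k$. When $|y_k|\le\ell$, this changes $M_b$ by at most $\ell^2/\sqrt d\le\delta$. Hence, for every $\beta$,

$$F_{a(k)}(\beta-2\delta)-\mathrm{negl}\le\sum_{b\in B}\pi_b^*\Pr[y_k+\beta-H_{a(k)b}\ge M_b]\le F_{a(k)}(\beta+2\delta)+\mathrm{negl}. \tag{10}$$

**Step 2: the relevant bulk weights are not too small.** By (5), every $k\in S\setminus\{A\}$ is at distance at least $\sqrt d-5\ell$ from $\mu_b^*$.

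Call the source $b$ *captured* if $\|\mu_A-\mu_b^*\|<\sqrt d-\ell^2$. In that case $\beta_A>\bar\beta$, and Lemma 10 shows that $\mathbb E_b[\psi_k]$ is negligible for all $k\in S\setminus\{A\}$. So captured sources can be ignored in (a) and (b).

Suppose that $b$ is not captured at time $t$. By (6), all means of the block were at distance at least $\sqrt d-\ell^2-1$ from $\mu_b^*$ at all earlier times. We claim that every bulk index $j$ with $H_{a(j)b}\le\ell^2$ has $\pi_j\ge e^{-\ell^5}$ up to time $t$.

The claim holds initially. For the induction step, write $z=y_ju_j+z^\perp$ and consider the event

$$4\ell^2\le y_j\le5\ell^2,\qquad|\langle\mu_k-\mu_b^*,z^\perp\rangle|\le\ell\sqrt d\quad\text{for all }k\in S .$$

The two conditions are independent, and the event has probability at least $\frac12e^{-9\ell^4}$. On it, (8) gives $Y_j>2\ell^2$.

For $k\in S\setminus\{j\}$, Lemmas 4(1) and 12 give $|\langle\mu_k-\mu_b^*,u_j\rangle|\le5\ell$. Thus $Y_k\le\ell^2+\ell+2<2\ell^2$. So $j$ has the largest responsibility in $S$ on this event. By isolation,

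$$\pi_j'\ge\frac wn\Big(\frac12e^{-9\ell^4}-ne^{-\ell^6}\Big)\ge e^{-\ell^5}.$$

**Step 3: upper bounds.** Let $b$ be a source that is not captured, and let $k$ be as in (a) or (b). Work on the event (9).

Bulk indices in $S_b$ have $\hat Y\ge-2\ell$. So the bulk index $j\neq k$ that maximizes $\hat Y_j$ has $H_{a(j)b}\le\ell^2$, and Step 2 applies to it. If $\hat Y_k<\hat Y_j-3\delta$, then $\psi_k\le e^{-\delta\sqrt d}$. Therefore

$$\mathbb E_b[\psi_k]\le\Pr\Big[\hat Y_k\ge\max_{j\in S\setminus J,\ j\ne k}\hat Y_j-3\delta\Big]+\mathrm{negl}.$$

Head starts never decrease. For a bulk index $k$, the maximum is thus at least $M_b^-$. Lemma 4(3) bounds the probability by $n^{-(\sqrt3-0.99)^2/2+o(1)}$. Since $(\sqrt3-0.99)^2/2>\kappa+0.007$, this proves (a).

For a candidate $k$, the maximum is at least $M_b$. Then (10) gives $q_k\le F_{a(k)}(\beta_k+5\delta)+\mathrm{negl}$, and Lemma 4(4) gives (b).

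**Step 4: lower bounds.** For $\beta_A\le10L$, (9) and isolation give

$$\mathbb E_b[\psi_A]\ge\Pr\Big[\hat Y_A\ge\max_{k\in S\setminus\{A\}}\hat Y_k+3\delta\Big]-\mathrm{negl}.$$

This probability increases with $\beta_A$, so we may assume $\beta_A\le\bar\beta$ when bounding it.

The event holds whenever $\hat Y_A\ge M_b+n^{-0.005}+3\delta$, with two exceptions. The first is $M_b\le1.73L$, which has probability at most $n^{-10}$. The second is that $\hat Y_A\ge1.73L$ and $\hat Y_k\ge1.73L$ for another candidate $k$.

The second exception forces $y_A+y_k\ge1.44L$, and $y_A+y_k$ has variance $2+o(1)$. Its probability is therefore at most $|J|\,n^{-0.51}\le n^{-0.49}$. By (10),

$$q_A\ge F_{a(A)}(\beta_A-n^{-0.005}-5\delta)-n^{-0.48}.$$

Lemma 4(4) now gives the first bound in (c).

Finally, suppose that $\beta_A\ge10L$, and take $b=a(A)$. Since $1-\alpha_A\le2\beta_A/\sqrt d$, (4) gives

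$$\|\mu_A-\mu_b^*\|\le\sqrt d-(1-o(1))\beta_A.$$

Every other $k\in S$ has $\|\mu_k-\mu_b^*\|\ge\sqrt{r_k^2-4\ell^2}-o(1)\ge\sqrt d-1.02L$. Lemma 10 applies with $U-V\ge7L$ and gives $\mathbb E_b[\psi_k]\le n^{-6}$. Hence $q_A\ge w/2$, which also implies the first bound in (c). ∎

*Proof of Lemma 5.* **Fast regime.** Time $0$ is quiet. Lemmas 13 and 4(5) give $q_A^{(0)}=n^{-\kappa+o(1)}$. They also give $q_k^{(0)}\le(1+n^{-c})e^{-g}q_A^{(0)}$ for every other $k\in S$.

By (1), $\beta_A^{(1)}=n^{o(1)}\lambda=o(\sqrt d)$. The initial head starts are $O(L)$, while $\lambda\ge d^\epsilon$. Hence $\Gamma_0\ge g\beta_A^{(1)}/2$, and all claims follow.

**Slow regime.** Here $s\le n^{\kappa-\sigma}$. Put $T=T_A=n^{\kappa+o(1)}$ and $t_B=\lfloor(1+g/2)T/s\rfloor$. We first show by induction that all times $t\le t_B$ are quiet.

Lemma 13(c) keeps $\pi_A\ge1/n$. By Lemma 13(a) and (1), a bulk head start increases by at most $3Tn^{-\kappa-0.007}\le n^{-0.005}$. For a candidate $k\ne A$, Lemma 13(b) and the monotonicity of $F_{a(k)}$ give

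$$\int_{\beta_k^0}^{\beta_k^{(t)}}\frac{d\beta}{F_{a(k)}(\beta)}\le(1+n^{-c})st<e^gT\le T_k .$$

So $\beta_k^{(t)}<\bar\beta$. This closes the induction and proves (2).

Now follow the leader. By Lemma 4(4),

$$n^{-\kappa+0.7\sigma}\le F_{a(A)}(\bar\beta)\le n^{-\kappa+0.75\sigma}.$$

While $\beta_A\le\bar\beta$, one step raises $\beta_A$ by at most $2sF_{a(A)}(\bar\beta)\le n^{-\sigma/5}$. So $F_{a(A)}$ changes by a factor of at most $1+n^{-c}$ across the step. By Lemma 13(c), the integral of $1/F_{a(A)}$ over the step is at least $(1-n^{-c})s$. Thus $\beta_A$ passes $\bar\beta$ by rescaled time $st\le(1+n^{-c})T+s$.

By Lemma 13(c) again, $\beta_A$ reaches $10L$ within a further rescaled time $10Ln^{\kappa-\sigma/2}+s$. The total so far is $T+o(gT)$. So $q_A\ge w/2$ during a rescaled time of at least $gT/3$ before $t_B$. At time $t_B$,

$$\beta_A\ge\sqrt d\,\big(1-e^{-wgT/(6\sqrt d)}\big)\ge c\min\{\sqrt d,gT\}\ge n^{-o(1)}\lambda .$$

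All other head starts are at most $2L$, while $\lambda\ge n^c$. The bound on $\Gamma_0$ follows. ∎

### B.3 Stage 2 Analysis

*Proof of Lemma 6.* For $t\ge t_B$, put

$$G_t=\beta_A^{(t)}-\max_{k\in S\setminus\{A\}}\beta_k^{(t_B)}.$$

This sequence starts at $\Gamma_0$, is non-decreasing, and satisfies $G_t\ge g\beta_A^{(t)}/2$. In both regimes $\lambda\ge n^c$ and $s\le n\lambda$. Hence $n,s\le\Gamma_0^C$.

Assume that the claims hold for the steps before $t$. Every $k\in S\setminus\{A\}$ has then gained at most $1$ in head start since $t_B$. So $r_k=(1-o(1))\sqrt d$ and $r_k-r_A\ge G_t-1$.

For $b\in B$, (5) and $D_B^2\le d^{-\epsilon}\sqrt d\,\lambda$ give

$$\|r_ku_k+v_k-\mu_b^*\|^2-\|r_Au_A+v_A-\mu_b^*\|^2\ge(G_t-1)r_k-D_B^2-8\ell D_B=(1-o(1))G_t\sqrt d .$$

Both norms are at most $(1+o(1))\sqrt d$. By (4), $\|\xi_k\|+\|\xi_A\|\le C\ell\beta_A/\sqrt d=o(G_t)$. Also $\sqrt{2\log(1/\pi_A)}\le\sqrt2L=o(G_t)$.

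Lemma 10 therefore applies with $U-V\ge0.4G_t$. It gives $q_k\le e^{-G_t^2/50}+\mathrm{negl}$, and hence $q_A\ge w/2$.

While $\beta_A\le\sqrt d/2$, each step increases $G_t$ by at least $sw/4$. Afterwards $G_t\ge\sqrt d/3$. The sum in the lemma, including step $t$, is thus at most

$$n\Big(se^{-\Gamma_0^2/50}+\frac4w\int_{\Gamma_0}^\infty e^{-x^2/50}dx\Big)+\mathrm{negl}=o(1).$$

This closes the induction. ∎

*Proof of Lemma 7.* Suppose that all singletons are isolated before a time $t\le t_1$. Lemmas 5 and 6 give (2) at time $t$.

Fix $a$, and write $A=A_a$ and $B=\{a\}$. Isolation gives $\sum_{k\in S_a}q_k=\pi_a^*\pm\mathrm{negl}$. By Lemma 6,

$$\sum_{t_B\le t'<t}\eta\,|q_A^{(t')}-\pi_a^*|\le1/\sqrt d .$$

In the slow regime, the steps before $t_B$ add at most $\eta t_B=n^{\kappa+o(1)}/\sqrt d$ to this sum. In the fast regime, the first factor of $\alpha_A$ differs from $1$ by $n^{o(1)}\lambda/\sqrt d$.

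Two products of numbers in $[0,1]$ differ by at most $1$, and by at most the sum of the absolute differences of their factors. Hence

$$|\alpha_A-(1-\eta\pi_a^*)^{\tilde t}|\le n^{o(1)}\lambda/\sqrt d.$$

Since $\|z_A\|=\sqrt d+O(L)$, this proves the radius estimate.

It remains to prove isolation at time $t<t_1$. Let $k\in S_b$ with $b\ne a$, and write $\Delta_{ab}=\|\mu_a^*-\mu_b^*\|$. Whether or not $k$ is a leader,

$$r_k^2\ge R_b^2-o(\Delta^2)\ge r_A^2-(1-w/2+o(1))\Delta^2 .$$

Lemma 12 for singletons then gives

$$\|\mu_k-\mu_a^*\|\ge\sqrt{r_A^2+w\Delta_{ab}^2/4}-2\ell,\qquad\|\mu_A-\mu_a^*\|\le r_A+2\ell .$$

Since $\Delta_{ab}^2\ge d^{1/2+\epsilon}$, Lemma 10 applies with

$$U-V\ge c\min\{\Delta_{ab},\Delta_{ab}^2/\sqrt d\}-5\ell\ge\Delta_{ab}^\epsilon .$$

Thus $(1+\Delta_{ab})\mathbb E_a[\psi_k]\le(1+\Delta_{ab})e^{-\Delta_{ab}^{2\epsilon}/8}\le e^{-\ell^6}$. ∎

### B.4 Stage 3 Analysis

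*Proof of Lemma 8.* We may assume that $\Gamma\le\sqrt d/10$.

**Claim.** At a time within the horizon, suppose that no radius lies in $(\rho,\rho+\Gamma)$, where $\rho\ge\sqrt d/10$. Call the components with $r_i\le\rho$ *inner* and the rest *outer*. Suppose that some inner weight is at least $1/(2n)$. Then, for the next $e^{\Gamma^2/100}/\eta$ steps, each outer component has mass at most $e^{-\Gamma^2/10}$ and moves by at most $1$ in total.

To prove the claim, apply Lemma 12 with $B=[m]$. Initially, inner means are within $\rho+o(\Gamma)$ of every true mean. Outer means are at distance between $\rho+\Gamma-4\ell$ and $2\sqrt d$ from every true mean. We show by induction that these bounds persist up to an additive $1$, and that the weight condition persists.

Under the induction hypothesis, Lemma 10 bounds every outer mass by $e^{-\Gamma^2/10}$. The inner masses then sum to at least $1/2$, which preserves the weight condition.

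By (3) and Lemma 9, any component with $q_i\le e^{-\Gamma^2/10}$ moves by at most

$$\eta q_i\big(3\sqrt d+\sqrt{2\log(1/q_i)}\big)\le\eta e^{-\Gamma^2/50}.$$

These movements sum to less than $1$. An inner component with larger mass moves towards a point within $D+\Gamma/2\le\rho$ of every true mean. By convexity, such a step preserves the inner bound. This proves the claim.

First apply the claim with $\rho=\min_{k\notin I}r_k-\Gamma$, so that the inner set is $I$. In each of the next $\lceil C/\eta\rceil$ steps, some $i\in I$ has $q_i\ge1/(2m)$. One index does so in at least a $1/m$ fraction of these steps. For $C$ large, just after its last such step it has $r_i\le\sqrt d/10$ and $\pi_i\ge1/(2m)$.

At that moment the radii outside $I$ still exceed $\sqrt d/3-1$. The interval $[\sqrt d/10,\sqrt d/5]$ therefore contains at most $m-1$ radii, and so has a gap of length $\sqrt d/(10m)$. Apply the claim again to this gap. The components outside $I$ then move by at most $1$ during the next $e^{cd}/\eta$ steps.

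The distance bound follows from (5). It also holds at earlier times, because radii never increase. ∎

### B.5 Completing the Proof

**Case (a).** Apply Lemmas 5 and 6 with $B=[m]$. At time $t_B+\lceil C/\eta\rceil$, the leader has $r_A\le\sqrt d/10$ and $\pi_A\ge w/2$. All other radii are $(1-o(1))\sqrt d$. Lemma 8 applies with $I=\{A\}$.

**Case (b).** Order the weights as $\pi_1^*\ge\dots\ge\pi_m^*$, and label the leaders so that $A_a=a$. Put

$$h=\Delta^2/\sqrt d\ge d^\epsilon,\qquad \tau=d^{-\epsilon/2},\qquad W=\gamma\tau\sqrt d\ge d^{\epsilon/2}h,$$

$$\bar\pi=\frac{1-\pi_m^*}{m-1}\ge\pi_m^*+\frac\gamma m,\qquad\bar R(t)=\sqrt d\,(1-\eta\bar\pi)^{\tilde t}.$$

Let $t_2$ be the first time with $\eta\tilde t\ge\tau$. Before $t_2$, every $R_a$ is $(1-o(1))\sqrt d$. At $t_2$, every $R_a$ is at least $c\sqrt d$, and $R_m\ge0.4\sqrt d$. Moreover, for a constant $c_0>0$,

$$R_1(t_2)\le\bar R(t_2)\le R_m(t_2)e^{-\gamma\tau/m}\le R_m(t_2)-c_0W. \tag{11}$$

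In particular, the time $t_1$ of Lemma 7 satisfies $t_1\le t_2$.

The function $x\mapsto1-(1-\eta x)^{2\tilde t}$ is concave on $[0,1]$ and vanishes at $0$. So $d-R_m^2\ge w(d-R_1^2)$, which gives $R_m^2-R_1^2\le(1-w)(d-R_1^2)$. At time $t_1$ we therefore have

$$R_1^2\le R_m^2-\Delta^2/2,\qquad R_1^2\le d-(1+w/2)\Delta^2. \tag{12}$$

Call $j\in[m-1]$ a *front-runner* if $r_j=r_{\min}:=\min_{a<m}r_a$. We claim that for $t_1\le t<t_2$, every front-runner $j$ satisfies

$$q_j\ge\pi_m^*-\mathrm{negl},\qquad\text{while}\qquad q_m\le\pi_m^*+\mathrm{negl},\qquad q_k=\mathrm{negl}\quad(k>m). \tag{13}$$

Assume that (13) holds at the earlier steps of this interval. A front-runner then has weight at least $1/n$. At $t_1$ this follows from Lemma 7. At a later time, its mass in the preceding step was at least that of the preceding front-runner.

Up to negligible errors, three things hold since time $t_1$: the ratio $r_{\min}/R_m$ has not increased, the ratio $r_m/R_m$ has not decreased, and the radii $r_k$ with $k>m$ have not changed. Lemma 7 and (12) thus give

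$$r_{\min}^2\le r_m^2-\Delta^2/3,\qquad r_{\min}^2\le r_k^2-(1+w/3)\Delta^2\quad(k>m).$$

Before $t_2$, every $\alpha_i$ is $1-o(1)$. Lemma 12 with $B=[m]$ therefore gives

$$\|\mu_i-\mu_b^*\|^2=r_i^2+\Delta^2\,\mathbf 1\{b\ne a(i)\}+o(\Delta^2).$$

So a front-runner $j$ is closer, by at least $ch$, in each of the following comparisons:

- against every other component, at source $j$;
- against component $m$, at every source $b\ne m$;
- against every component $k>m$, at every source.

Lemma 10 now proves (13).

By (13), the average of $q_1,\dots,q_{m-1}$ is at least $\bar\pi-\mathrm{negl}$. By the AM–GM inequality, each step multiplies the geometric mean of $r_1,\dots,r_{m-1}$ by at most $1-\eta\bar\pi+\eta\cdot\mathrm{negl}$. At $t_1$, this geometric mean is at most $\bar R+o(h)$, by Lemma 7 and AM–GM. Using (11), at time $t_2$ we obtain

$$r_{\min}\le R_m-c_0W/2,\qquad r_k\ge R_m-o(h)\quad(k\ge m).$$

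The interval $[R_m-c_0W/2,\ R_m-c_0W/4]$ therefore has a gap of length $\Gamma=c_0W/(4m)$ containing no radius. Let $I\subseteq[m-1]$ be the set of indices below this gap. It contains a front-runner, whose weight is at least $1/n$. All radii above the gap exceed $\sqrt d/3$, and $\ell^2+h=o(\Gamma)$. So Lemma 8 applies.

**The loss bound.** In both cases $|I|\le m-1$. The open balls of radius $\Delta/2$ around the true means are disjoint. At each time, one of them, say the ball around $\mu_a^*$, contains no $\mu_i$ with $i\in I$. Then

$$\sum_ie^{-\|\mu_i-\mu_a^*\|^2/8}\le(m-1)e^{-\Delta^2/32}+ne^{-d/128}\le me^{-\Delta^2/32}.$$

Lemma 11(iii) gives $\mathcal L\ge w\Delta^2/16-3\log m$. ∎

## Appendix C. Proof of Theorem 2

By the mean value theorem, at all times

$$|R_a^2-R_b^2|\le2\tilde t\eta\gamma d\,(1-\eta w)^{2\tilde t-1}\le C\gamma d=o(\Delta^2).$$

So $t_1=\infty$ in Lemma 7, and all singletons are isolated throughout the horizon. Label the leaders so that $A_a=a$, and let

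$$t_3=\max_at_{\{a\}}+\lceil C\ell/\eta\rceil .$$

By Lemma 6, $r_a\le1$ from $t_3$ onward. Lemma 12 then gives $\|\mu_a-\mu_a^*\|\le3\ell$. By (2) and (5), every $k\ne a$ satisfies

$$\|\mu_k-\mu_a^*\|\ge\tfrac12\min\{\Delta,\sqrt d\}\ge\tfrac12d^{1/4+\epsilon/2}.$$

Lemma 10 now gives

$$\mathbb E_a[\psi_k]\le e^{-\|\mu_k-\mu_a^*\|^2/10}\qquad(k\ne a). \tag{14}$$

In particular $\pi_a'\ge\pi_a^*(1-e^{-2\sqrt d})$.

The update direction of $\mu_a$ equals

$$\pi_a^*(\mu_a^*-\mu_a)-\pi_a^*\mathbb E_a[(1-\psi_a)(x-\mu_a)]+\sum_{b\ne a}\pi_b^*\mathbb E_b[\psi_a(x-\mu_a)].$$

We have $\mathbb E_b\|x-\mu_a\|^2=d+\|\mu_a-\mu_b^*\|^2$. By Cauchy–Schwarz and (14), the last two terms have total norm at most $e^{-2\sqrt d}$. Therefore

$$\|\mu_a^{(t)}-\mu_a^*\|\le3\ell\,e^{-w\eta(t-t_3)}+e^{-2\sqrt d}/w .$$

By Lemma 11(ii), for $t>t_3$ within the horizon,

$$\mathcal L^{(t)}\le C\ell^2e^{-2w\eta(t-t_3)}+Ce^{-2\sqrt d}.$$

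For $\zeta\ge e^{-\sqrt d}$, the right-hand side is at most $\zeta$ at time $t_3+\lceil C\log(d/\zeta)/\eta\rceil$. This time lies within the horizon and satisfies the bound in the theorem. By Lemma 11(i), the loss stays at most $\zeta$ at all later times. ∎
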